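# HIGH DIMENSIONAL STATISTICS: WHEN IS THE RELATIVE REGRESSION AT A POINT AS EASY TO ESTIMATE AS THE ORDINARY REGRESSION?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ take values in a separable Banach space, and let $Y\ge1$ be a response with $\mathbb E[Y^{-2}|X]$ bounded away from zero. We study the minimax quadratic error of the relative regression at a point where it has a Taylor expansion of order $s$. The benchmark is the ordinary regression, with the same known design. In a Hilbert space with $s\le2$, the two errors agree up to a constant for every design and every sample size. An estimator of local linear type attains this order without knowing the design. In any infinite-dimensional space, the largest ratio of the two errors over all designs is $n^{\gamma+o(1)}$, with $\gamma=\max\{0,\ 2/p-1-1/s,\ 1-2/s\}$, where $p$ is the supremum of the Rademacher types of the space. For $s=2$ in $L^q$, $q<\infty$, the ratio is bounded exactly when $q\ge4/3$. In Hilbert spaces and in $C[0,1]$ we also find the smoothness of $\mathbb E[Y^{-2}|X]$ that is necessary and sufficient to remove the loss.

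*AMS Subject Classification:* 62G08, 62C20, 62R10. Secondary: 46B09.

*Key words and phrases:* Functional data, relative error, local linear estimator, minimax quadratic error, Rademacher type.

## 1. Introduction and Motivations

Errors in predicting a positive quantity, such as a life time, are often measured relative to its size. The predictor that minimizes the mean squared relative error is

$$R(z)=\frac{g_1(z)}{g_2(z)},\qquad g_\lambda(z)=\mathbb E[Y^{-\lambda}\mid X=z]$$

(Park and Stefanski [19]). Jones et al. [12] studied its kernel estimation for a real covariate. For functional covariates, in the framework of Ferraty and Vieu [9], Demongeot et al. [5] introduced a local constant estimator. Bouanani, Rachdi and Rahmani [4] then combined the relative loss with the local linear method of Barrientos-Marin et al. [2]. They expanded the quadratic error under second order conditions on both $g_1$ and $g_2$, and a local centring condition on the design.

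Their motivation is that local linear smoothing is design adaptive and has high minimax efficiency, as Fan [8] proved on the real line. Functional local linear estimators of the ordinary regression are analysed in [1, 2, 3], and minimax bounds for smoothness at most one are given by Mas [15] and Meister [17]. Jirak et al. [11] treat local polynomials for supersmooth functionals. To our knowledge, these works leave open the question behind [4]: can the relative regression be estimated as accurately as an ordinary regression of the same smoothness, whatever the design?

We answer it for pointwise estimation over the Taylor classes of Sacks and Ylvisaker [21] and Fan [8], assuming that $Y$ and $g_2$ are bounded away from zero. In finite dimension the answer is yes. In infinite dimension there is a critical smoothness

$$s^*=\min\Big\{2,\ \frac{p}{2-p}\Big\},$$

where $p$ is the supremum of the types of the space.

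- Below $s^*$, one estimator is minimax up to a constant under every design, with no regularity of $g_2$ (Theorem 1).
- Above $s^*$, every estimator loses a power of $n$ under a suitable design depending on $n$, even if that design is known. We find the exact power (Theorem 2).
- To remove the loss, $g_2$ needs smoothness exactly $s-2$ in a Hilbert space, and exactly $s-1$ in $C[0,1]$ (Theorem 3).
- In these two spaces a polynomial loss also occurs for a fixed symmetric design with small ball probability $h^\tau$ (Theorem 4).

Thus, for rough $g_2$ and the designs of Theorem 4, no method improves on the local linear exponent in a Hilbert space. In $C[0,1]$, none improves on the local constant exponent.

Several tools come from earlier work. The modulus bound is that of Donoho and Liu [7], the weights are those of [21], and the removal of loss weights by rejection sampling appears in [23]. Comparing balancing weights with oracle weights is standard in causal inference [10, 13]; Kallus [13] uses Banach space convexity there to prove consistency. Our lower bounds couple the target with a nuisance as in Robins et al. [20], and match moments as in [14, 24]. They also use the generalized jackknife [22], and polynomials built from Dvoretzky's theorem as in Dineen [6].

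Section 2 presents the estimator and the assumptions. Section 3 states the theorems and deduces them from four lemmas, which are proved in the Appendix.

## 2. The Estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ has law $P$ on a real separable Banach space $\mathfrak F$. After a translation, the point of estimation is $0$. Let $\mathcal B$ be the closed unit ball, and put $d_i=\|X_i\|$. Let $\mathcal Q_j$ be the set of continuous $j$-homogeneous polynomials with $|Q(z)|\le\|z\|^j$. In particular, $\mathcal Q_1$ is the dual unit ball.

Given the data, draw independent Bernoulli variables $B_i$ with means $Y_i^{-2}$, and let $I=\{i:B_i=1,\ d_i\le1\}$. Let $\widehat a\in\mathbb R^I$ minimize

$$D(a)^2=\sum_{i\in I}a_i^2+\Big(\sum_{i\in I}|a_i|d_i^s\Big)^2+\sum_{1\le j<s}\ \sup_{Q\in\mathcal Q_j}\Big(\sum_{i\in I}a_iQ(X_i)\Big)^2 \tag{1}$$

subject to $\sum a_i=1$. The estimator $\widehat R$ is the projection of $\sum\widehat a_iY_i$ onto $[0,\sqrt\kappa]$, with $\kappa$ as in (H1) below. If $I$ is empty, put $\widehat R=1$. The construction does not use $P$.

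### 2.1. Assumptions and notations

Fix $L\ge1$ and $\kappa\ge16$. For $s>0$, let $\Sigma(s)$ be the class of Borel functions $f$ for which there are $Q_j\in\mathcal Q_j$ with

$$\Big|f(z)-f(0)-L\sum_{1\le j<s}Q_j(z)\Big|\le L\|z\|^s,\qquad z\in\mathcal B .$$

The conditional law of $Y$ given $X=z$ is specified for every $z$. We consider the following conditions.

**(H1)** $Y\ge1$ and $g_2\ge1/\kappa$.

**(H2)** $R\in\Sigma(s)$.

**(H3)** $g_2\in\Sigma(\alpha)$. For $\alpha=0$ this condition is void.

Let $\mathcal R_n^\alpha(P)$ be the minimax quadratic error for $R(0)$ over the conditional laws satisfying (H1)–(H3). Let $\mathcal O_n(P)$ be the minimax quadratic error for $\mathbb E[Y|X=0]$ over the conditional laws on $[1,4]$ whose mean function belongs to $\Sigma(s)$. In both problems the estimator may use $P$. The quantity of interest is

$$\Gamma_n^\alpha=\sup_P\ \frac{\mathcal R_n^\alpha(P)}{\mathcal O_n(P)} .$$

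The space has *type* $p\in[1,2]$ if there is $T_p<\infty$ such that, for all finite families $(z_i)$ and independent uniform signs $\sigma_i$,

$$\mathbb E\Big\|\sum\sigma_iz_i\Big\|^2\le T_p^2\Big(\sum\|z_i\|^p\Big)^{2/p}.$$

Let $p(\mathfrak F)$ be the supremum of such $p$. Every space has type $1$, and Hilbert spaces have type $2$ with $T_2=1$. For $1\le q<\infty$, the best type of $L^q[0,1]$ is $\min(q,2)$, and it is attained. Finally, $p(C[0,1])=1$. See [18] for these facts.

Positive constants $c,C$ may depend on $s,\alpha,L,\kappa,T_p$ and on other fixed parameters of a statement. They do not depend on $n$ or $P$. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Remark 1.** Let $\mathfrak F$ be a Hilbert space, $1<s\le2$, and all $d_i>0$. Put $t_i=|\widehat a_i|d_i^s/\sum_l|\widehat a_l|d_l^s$ and $\omega_i=t_i/(t_i+d_i^{2s})$. By the Cauchy–Schwarz inequality,

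$$D(a)^2\le\sum a_i^2/\omega_i+\Big\|\sum a_iX_i\Big\|^2,$$

with equality at $\widehat a$ (where $0/0=0$). So $\widehat a$ also minimizes the right side, which is a generalized least squares variance. It follows that $\sum\widehat a_iY_i$ is the intercept $\theta$ in

$$\min_{\theta,v}\ \sum_{i\in I}\omega_i\big(Y_i-\theta-\langle v,X_i\rangle\big)^2+\|v\|^2 .$$

This is a local linear criterion like that of [4]. It has a full penalized slope and a kernel chosen from the retained covariates, and the factor $Y_i^{-2}$ is replaced by $B_i$.

### 2.2. Comments on the assumptions

Nothing is assumed about $P$. A bound on all inverse moments by a single constant, as in (H5) of [4], already forces $Y\ge1$. Remark 2 treats a weaker condition. No positive moment of $Y$ is needed, and (H1) gives $1\le R\le\sqrt\kappa$.

As in [4, 8], smoothness is imposed only at the point of estimation. All our lower bounds for the relative regression use responses in $\{1,2,4\}$, so the losses found below are not caused by tails.

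## 3. Main Results

Call $K\in L^2(P)$ a *kernel* if it vanishes outside $\mathcal B$ and $\mathbb EK=1$. Inside expectations, functions are evaluated at $X$. Put

$$\Delta(K)=\Big(\frac{\mathbb EK^2}{n}\Big)^{1/2}+\mathbb E\big[|K|\,\|X\|^s\big]+\sum_{1\le j<s}\sup_{Q\in\mathcal Q_j}|\mathbb E[KQ]|,$$

$$\varepsilon_n(P)=\min\Big\{1,\ \inf_{K\text{ a kernel}}\Delta(K)\Big\},\qquad \gamma(p,s)=\max\Big\{0,\ \frac2p-1-\frac1s,\ 1-\frac2s\Big\}.$$

For example, let $P$ be symmetric, $s\le2$, and $\phi(h)=\mathbb P(\|X\|\le h)>0$ with $h\le1$. The kernel $\mathbf 1_{\{\|z\|\le h\}}/\phi(h)$ gives the familiar bound $\varepsilon_n(P)\le h^s+(n\phi(h))^{-1/2}$.

**Theorem 1.** *Let $\mathfrak F$ have type $p$. Under* (H1) *and* (H2)*, for every $P$ and every $n$,*

$$\mathbb E\big(\widehat R-R(0)\big)^2\le C\,n^{\gamma(p,s)}\varepsilon_n(P)^2 .$$

*In particular, if $s\le2$ and $p\ge2s/(s+1)$, then*

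$$\mathcal R_n^0(P)\asymp\mathcal O_n(P)\asymp\varepsilon_n(P)^2$$

*uniformly in $P$ and $n$, and $\widehat R$ attains this order. If $\mathfrak F$ is finite-dimensional, the same conclusion holds for all $s$, with constants depending on $\mathfrak F$.*

**Theorem 2.** *For every infinite-dimensional $\mathfrak F$ and every $s>0$,*

$$\lim_{n\to\infty}\frac{\log\Gamma_n^0}{\log n}=\gamma\big(p(\mathfrak F),s\big).$$

Consequently, in $L^q[0,1]$ with $1\le q<\infty$, the sequence $\Gamma_n^0$ is bounded if and only if $s\le2$ and $q\ge2s/(s+1)$. In $C[0,1]$ it is bounded if and only if $s\le1$.

**Theorem 3.** *Let $\mathfrak F$ be infinite-dimensional. Suppose either that it has type $2$, and put $k=2$, or that $p(\mathfrak F)=1$, and put $k=1$. For all $s>0$ and $\alpha\ge0$,*

$$\Gamma_n^\alpha\asymp n^{(1-(k+\alpha)/s)_+}.$$

*Thus the ratio is bounded if and only if $\alpha\ge s-k$.*

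We do not determine the exponent in general for $\alpha>0$ in the remaining spaces. In Theorems 2 and 3 the least favourable design depends on $n$. In the next result it is fixed.

**Theorem 4.** *Let $\mathfrak F$ be an infinite-dimensional Hilbert space and $k=2$, or let $\mathfrak F$ be $C[0,1]$ or $L^1[0,1]$ and $k=1$. Let $\tau>0$, and let $\lambda_n\downarrow0$ arbitrarily slowly. There is a symmetric design $P$, with $\phi(h)=h^\tau$ on $[0,1]$, such that for all $\alpha\ge0$ and $s>t:=k+\alpha$,*

$$\mathcal O_n(P)\asymp n^{-2s/(2s+\tau)},\qquad \lambda_n\,n^{-2t/(2t+\tau)}\le\mathcal R_n^\alpha(P)\le C\,n^{-2t/(2t+\tau)}$$

*for large $n$. The lower bound on $\mathcal R_n^\alpha(P)$ holds even if $R$ is known to be a polynomial of degree at most $k$ on $\mathcal B$.*

The proofs rest on the following lemmas.

**Lemma 1.** *For all $P$, $n$ and $\alpha$, we have $\mathcal O_n(P)\asymp\varepsilon_n(P)^2$ and $\mathcal R_n^\alpha(P)\ge c\,\varepsilon_n(P)^2$.*

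**Lemma 2.** *Let $K$ be a kernel and $\Delta=\Delta(K)$. Let $\psi$ be a Borel function with $|\psi|\le A$ on $\mathcal B$, and put $b_i=B_iK(X_i)\psi(X_i)/n$. Then:*

1. $\mathbb E\sum b_i^2\le A^2\Delta^2$.
2. *For $t>0$,* $\ \mathbb E\big(\sum|b_i|d_i^t\big)^2\le2A^2\Delta^2n^{(1-t/s)_+}$.
3. *If $s>1$ and $\mathfrak F$ has type $p$, then*
$$\mathbb E\Big\|\sum\big(b_iX_i-\mathbb E[b_iX_i]\big)\Big\|^2\le CA^2\Delta^2n^{(2/p-1-1/s)_+}.$$

**Lemma 3.** *There is an absolute constant $c_*>0$ with the following property. Let $1\le k<s$ and $M\ge2n^2$. Let $S\subset\mathcal B$ be a Borel set with $P(S)=1$, and let $J:S\to\{1,\dots,M\}$ and $q:S\to\mathbb R$ be Borel maps, with $J(X)$ uniform. Suppose that for each $\sigma\in\{-1,1\}^M$ there is $Q_\sigma\in\mathcal Q_k$ with $Q_\sigma=\sigma_Jq$ on $S$. If $0<\theta\le c_*$ and*

$$n\,\mathbb E\big(\theta-c_*|q|\,\|X\|^\alpha\big)_+^2\le c_*,$$

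*then $\mathcal R_n^\alpha(P)\ge\theta^2/8$. This bound holds even over regressions that are polynomials of degree at most $k$ on $\mathcal B$.*

**Lemma 4.** *Let $\mathfrak F$ be infinite-dimensional and $p=p(\mathfrak F)$.*

1. *Let $k=2$, or let $k=1$ and $p=1$. If $s>k$, then $\Gamma_n^\alpha\ge c\,n^{1-(k+\alpha)/s}$.*
2. *If $s>1$ and $\delta>0$, then $\Gamma_n^0\ge c\,n^{2/p-1-1/s-\delta}$ for large $n$.*

### 3.1. Proof of Theorem 1

By the definition of $B_i$,

$$\mathbb E[Y_i\mid X_i,B_i=1]=R(X_i),\qquad \mathbb E[Y_i^2\mid X_i,B_i=1]=\frac1{g_2(X_i)}\le\kappa. \tag{2}$$

Given all the pairs $(X_i,B_i)$, the responses are independent and $\widehat a$ is fixed. By (2) and (H2), the conditional quadratic error of $\widehat R$ is at most $CD(\widehat a)^2$ when $I\neq\emptyset$. It is always at most $\kappa$, which settles the case $\varepsilon_n(P)=1$.

Take a kernel $K$ and apply Lemma 2 with $\psi=1/g_2$. Then $\mathbb E\sum b_if(X_i)=\mathbb E[Kf]$ for every $f$ bounded on $\mathcal B$. In particular, $\sum b_i$ has mean $1$ and variance at most $C\Delta^2$, so

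$$\mathbb P\Big(\sum b_i<1/2\Big)\le C\Delta^2 .$$

On the complementary event, $b/\sum b_i$ is admissible in (1), and hence $D(\widehat a)\le2D(b)$. Therefore

$$\mathbb E\big(\widehat R-R(0)\big)^2\le C\Delta^2+C\,\mathbb ED(b)^2 .$$

We bound the terms of $\mathbb ED(b)^2$ by Lemma 2.

- The first two terms in (1) contribute at most $C\Delta^2$.
- The term $j=1$ occurs only if $s>1$, and equals $\|\sum b_iX_i\|^2$. Since $\|\mathbb E[KX]\|\le\Delta$, it contributes at most $C\Delta^2n^{(2/p-1-1/s)_+}$.
- The terms $j\ge2$ occur only if $s>2$. Each is at most $(\sum|b_i|d_i^2)^2$, and contributes at most $C\Delta^2n^{1-2/s}$.

Taking the infimum over $K$ proves the bound. Lemma 1 gives the equivalences.

In finite dimension, expand the elements of $\mathcal Q_j$ in a fixed finite basis, in which their coefficients are bounded. For each basis element $F$, the sum $\sum b_iF(X_i)$ has variance at most $C\Delta^2$. Thus every term of $\mathbb ED(b)^2$ is at most $C\Delta^2$. $\square$

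**Remark 2.** Instead of $Y\ge1$, suppose that $Y>0$ and that each conditional inverse moment is bounded by its own constant. Replace $Y_i$ by $Y_i'=\max(Y_i,n^{-\delta})$, and give $B_i$ the mean $(n^\delta Y_i')^{-2}$. The truncation changes $g_1$, $g_2$ and $R$ uniformly by $O(1/n)$. This adds a conditional bias of at most $C\sum|\widehat a_i|/n\le CD(\widehat a)$. For large $n$, the proof above applies with $A=O(n^{2\delta})$, and gives the same bound multiplied by $n^{4\delta}$.

### 3.2. Proof of Theorem 2

For the upper bound, combine Theorem 1 with Lemma 1. Let $p$ increase to $p(\mathfrak F)$, or take $p=1$ if $p(\mathfrak F)=1$.

For the lower bound, Lemma 1 gives the exponent $0$. Lemma 4(2) gives $2/p(\mathfrak F)-1-1/s$, which can be positive only if $s>1$. Lemma 4(1), with $k=2$, gives $1-2/s$ when $s>2$. $\square$

### 3.3. Proof of Theorem 3

The lower bound follows from Lemmas 1 and 4(1). If $\alpha=0$ or $s\le k$, the upper bound follows from Theorem 1 and Lemma 1. So let $\alpha>0$ and $s>k$, and fix a kernel $K$ with $\Delta=\Delta(K)$.

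If $F$ is a polynomial without constant term, whose degree and homogeneous components are bounded by constants, then

$$|\mathbb E[KF]|\le C\Delta. \tag{3}$$

Indeed, components of degree below $s$ appear in $\Delta$, and the others are at most $C\|z\|^s$ on $\mathcal B$.

Let $\Pi$ be the Taylor polynomial of $g_2$ given by (H3), so that $|g_2-\Pi|\le L\|z\|^\alpha$ on $\mathcal B$. Write $R=R(0)+v+\rho$, where $v$ is the linear Taylor term if $k=2$, and $v=0$ if $k=1$. On $\mathcal B$ we have $|\rho|\le C\|z\|^k$. Moreover, $\rho$ differs by at most $L\|z\|^s$ from a polynomial of the kind in (3).

Put $b_i^0=B_iK(X_i)/n$, and consider the observable set

$$\mathcal A=\Big\{a\in\mathbb R^I:\ |a_i-b_i^0|\le\kappa L|b_i^0|d_i^\alpha\ \text{ for all }i,\quad\sum a_i\ge\frac1{2\kappa}\Big\}.$$

Let $\widetilde a$ minimize $\sum a_i^2+\|\sum a_iX_i\|^2$ on $\mathcal A$. Let $\widetilde R$ be the projection of $\sum\widetilde a_iY_i/\sum\widetilde a_i$ onto $[0,\sqrt\kappa]$, with $\widetilde R=1$ if $\mathcal A$ is empty.

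Let $b$ be as in Lemma 2, with $\psi=\Pi/g_2$. It satisfies the coordinate constraints of $\mathcal A$. By (3), $\sum b_i$ has mean $\mathbb E[K\Pi]\ge1/\kappa-C\Delta$, and its variance is at most $C\Delta^2$. Thus the event $\Omega=\{b\in\mathcal A\}$ satisfies $\mathbb P(\Omega^c)\le C\Delta^2$. This follows from Chebyshev's inequality for small $\Delta$, and is trivial otherwise.

On $\Omega$, the error $|\widetilde R-R(0)|$ is at most $2\kappa$ times the absolute value of

$$\sum\widetilde a_i\big(Y_i-R(X_i)\big)+v\Big(\sum\widetilde a_iX_i\Big)+\sum(\widetilde a_i-b_i^0)\rho(X_i)+\sum b_i^0\rho(X_i).$$

We bound the second moments of these four terms on $\Omega$. Put $E_n=\Delta^2n^{(1-(k+\alpha)/s)_+}$.

- The first is at most $C\Delta^2$, by (2) and $|\widetilde a_i|\le C|b_i^0|$.
- The second term vanishes if $k=1$. If $k=2$, its square is at most $C(\sum b_i^2+\|\sum b_iX_i\|^2)$. Applying (3) to $\Pi Q$ with $Q\in\mathcal Q_1$ gives $\|\mathbb E[K\Pi X]\|\le C\Delta$. Lemma 2 with $p=2$ then gives the bound $C\Delta^2$.
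- The third term is at most $C\sum|b_i^0|d_i^{k+\alpha}$ in absolute value, and Lemma 2 gives the bound $CE_n$.
- The fourth term has variance at most $C\Delta^2$. Its mean is $\mathbb E[K\Pi\rho]+\mathbb E[K(g_2-\Pi)\rho]$. By (3), this is at most $C\Delta+C\,\mathbb E[|K|\|X\|^{k+\alpha}]$ in absolute value. By inequality (4) in the Appendix, its square is at most $CE_n$.

Hence the quadratic error is at most $CE_n$. Take the infimum over $K$, or a constant estimator if $\varepsilon_n(P)=1$, and use Lemma 1. $\square$

### 3.4. Proof of Theorem 4

Identify the Hilbert space with $\ell_2$. In the other two spaces, fix an isometric copy of $\ell_1$. Choose integers $M_j\uparrow\infty$ such that $\sqrt{\lambda_n}\le4^{-j-1}$ whenever $2n^2>M_j$. Index the unit vector basis of $\ell_k$ as $e_{j,i}$, with $j\ge1$ and $1\le i\le M_j$. Put

$$X=rU,\qquad U=\xi\sum_{j\ge1}2^{-j/k}e_{j,J_j}.$$

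Here $r$ has density $\tau r^{\tau-1}$ on $(0,1)$, $\xi$ is a uniform sign, $J_j$ is uniform on $\{1,\dots,M_j\}$, and all these variables are independent. Then $P$ is symmetric and $\|X\|=r$.

*The ordinary error.* Put $h=n^{-1/(2s+\tau)}$. Take a bounded function $H$ supported in $[1/2,1]$, with $\int H=1$ and $\int u^jH(u)\,du=0$ for $1\le j<s$. The kernel $K=H(r/h)/(h\tau r^{\tau-1})$ annihilates each $\mathcal Q_j$ with $1\le j<s$, because $r$ and $U$ are independent. So

$$\Delta(K)\le C\big(h^s+(nh^\tau)^{-1/2}\big)=2Ch^s .$$

Conversely, splitting $\mathbb EK=1$ according to whether $r\le h$ gives $1\le\Delta(K)(\sqrt{nh^\tau}+h^{-s})$ for every kernel. Thus $\varepsilon_n(P)\asymp h^s$, and Lemma 1 applies.

*The upper bound.* After enlarging $L$, the class $\Sigma(t)$ contains the original $\Sigma(s)$. Apply Theorem 3 and the preceding paragraph with smoothness $t=k+\alpha$.

*The lower bound.* Let $j$ be the first index with $M_j\ge2n^2$. For large $n$ we have $4^{-j}\ge\sqrt{\lambda_n}$. Put $Q_\sigma(z)=\sum_i\sigma_iz_{j,i}^k$, extended to $\mathfrak F$ by the Hahn–Banach theorem when $k=1$. Lemma 3 applies with $J=J_j$ and $q=2^{-j}\xi^kr^k$. For $\theta=c2^{-j}n^{-t/(2t+\tau)}$,

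$$n\,\mathbb E(\theta-c_*2^{-j}r^t)_+^2\le n\theta^2(2^j\theta/c_*)^{\tau/t}\le c^2(c/c_*)^{\tau/t}.$$

This is at most $c_*$ for small $c$. Hence $\mathcal R_n^\alpha(P)\ge(c^2/8)\sqrt{\lambda_n}\,n^{-2t/(2t+\tau)}$, which exceeds the stated bound for large $n$. $\square$

## 4. Appendix

The lower bounds share two tools.

*A family of response laws.* The points $(y^{-1},y^{-2})$, $y\in\{1,2,4\}$, are not collinear, and their centroid is $(7/12,7/16)$. So there is $c_0>0$ such that, for $|w-1|\le c_0$ and $|u|\le c_0$, a law $\pi_{w,u}$ on $\{1,2,4\}$ has

$$g_2=\tfrac7{16}w,\qquad g_1=\tfrac7{16}\big(\tfrac43w+u\big),\qquad R=\tfrac43+\frac uw .$$

Its three probabilities are at least $1/4$ and are *affine* in $(w,u)$. It satisfies (H1). To prescribe functions $w$ and $R$ on $\mathcal B$, we use this law with $u=w(R-4/3)$. Outside $\mathcal B$ we use $\pi_{1,0}$.

The $\chi^2$ divergence between $\pi_{1,u}$ and $\pi_{1,-u}$ is at most $Cu^2$. By Pinsker's inequality, the $n$-samples with conditional laws $\pi_{1,\pm f(X)}$ are therefore at total variation distance at most $C(n\mathbb Ef^2)^{1/2}$, with $C$ absolute.

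*Le Cam's argument.* Suppose that two priors give laws of the sample at total variation distance at most $1/2$. Suppose that the target is at least $\theta_0+\theta$ under the first and at most $\theta_0-\theta$ under the second, each with probability at least $7/8$. The test comparing an estimator with $\theta_0$ has error probabilities with sum at least $1/2$. So the two probabilities of an estimation error of at least $\theta$ have sum at least $1/4$. The minimax quadratic error is thus at least $\theta^2/8$.

### 4.1. Proof of Lemma 1

In the ordinary problem, $n^{-1}\sum K(X_i)Y_i$ has bias at most $L\Delta(K)$ and variance at most $16\Delta(K)^2$. A constant estimator has bounded error. Thus $\mathcal O_n(P)\le C\varepsilon^2$, where $\varepsilon=\varepsilon_n(P)$.

For the lower bounds, work in $L^2(\mathcal B,P)$. Let $G$ consist of the functions $\sum_{1\le j<s}Q_j+\rho$, with $Q_j\in\mathcal Q_j$ and $|\rho(z)|\le\|z\|^s$. The formula for $\Delta$, applied to any $K\in L^2(\mathcal B,P)$, is the support function of the convex set

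$$G+\{f:\|f\|_{L^2}\le n^{-1/2}\}.$$

By homogeneity, $\Delta(K)\ge\varepsilon|\mathbb EK|$ for all such $K$. The separation theorem puts the constant $\varepsilon$ in the closure of this set. So for some $g\in G$, the function $f=(\varepsilon-g)\mathbf 1_{\mathcal B}$ satisfies

$$f\in\Sigma(s),\qquad f(0)=\varepsilon,\qquad |f|\le s+2,\qquad \mathbb Ef^2\le4/n .$$

For the relative problem, apply Le Cam's argument to the laws $\pi_{1,\pm cf}$ with $c$ small. Their $g_2$ is constant, so (H3) holds. For the ordinary problem, use the laws on $\{1,4\}$ with means $5/2\pm cf$, for which the same divergence bound holds. $\square$

### 4.2. Proof of Lemma 2

We may take $A=1$. Part 1 follows from $\mathbb EK^2\le n\Delta^2$.

Since $\mathbb E|K|\le\sqrt n\,\Delta$, we have

$$\mathbb E\big[|K|\,\|X\|^t\big]\le\Delta\,n^{(1-t/s)_+/2}. \tag{4}$$

For $t<s$ this is Hölder's inequality, and for $t\ge s$ it holds because $K$ vanishes outside $\mathcal B$. The sum $\sum|b_i|d_i^t$ has mean bounded by (4) and variance at most $\Delta^2$. This proves Part 2.

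For Part 3 we may assume $p\le2s/(s+1)$, since type $p$ implies every smaller type. Put $V_i=|b_i|^pd_i^p$ and $r=2/p\in[1,2]$. By symmetrization and the type inequality, the expectation to be bounded is at most $4T_p^2\,\mathbb E(\sum V_i)^r$. Now

$$\Big(\sum_iV_i\Big)^r\le\sum_iV_i\Big[V_i^{r-1}+\Big(\sum_{l\ne i}V_l\Big)^{r-1}\Big].$$

By independence and Jensen's inequality,

$$\mathbb E\Big(\sum V_i\Big)^r\le\sum\mathbb EV_i^r+\Big(\sum\mathbb EV_i\Big)^r .$$

The first sum is at most $\Delta^2$. For the second, write

$$|K|^p\|X\|^p=\big(|K|\,\|X\|^s\big)^{p/s}\,\big(K^2\big)^{p(s-1)/(2s)} .$$

The two exponents have sum $p(s+1)/(2s)\le1$. Hölder's inequality therefore gives

$$\sum\mathbb EV_i\le n^{1-p}\,\Delta^{p/s}(n\Delta^2)^{p(s-1)/(2s)}=\Delta^p\,n^{1-p(s+1)/(2s)} .$$

Raising this to the power $2/p$ gives $\Delta^2n^{2/p-1-1/s}$. $\square$

### 4.3. Proof of Lemma 3

Put $c=\sqrt{c_*}$, and let $\sigma$ be uniform on $\{-1,1\}^M$. Define two priors by

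$$R(z)=\tfrac43\pm\theta+cQ_\sigma(z),\qquad w(z)=1\mp\sigma_{J(z)}\operatorname{sgn}(q(z))\min\Big\{\frac{\theta}{c|q(z)|},\ c\|z\|^\alpha\Big\},$$

with $w=1$ outside $S$ and where $q=0$. For small $c_*$ the corresponding laws are well defined and satisfy (H1)–(H3).

For $z\in S$, the pair $(w,u)$ depends on $\sigma$ only through $\sigma_{J(z)}$. Averaging over this sign gives

$$\mathbb E_\sigma w=1,\qquad\mathbb E_\sigma u=\pm f(z),\qquad f(z)=\big(\theta-c_*|q(z)|\,\|z\|^\alpha\big)_+ .$$

The indices $J(X_1),\dots,J(X_n)$ are distinct except with probability at most $n^2/(2M)\le1/4$. When they are distinct, the responses under each mixture are conditionally independent given the covariates. Their laws are $\pi_{1,\pm f(X_i)}$, because $\pi$ is affine.

So the two mixtures are at total variation distance at most $1/4+C(n\mathbb Ef^2)^{1/2}$. This is at most $1/2$ for small $c_*$. Since $R(0)=4/3\pm\theta$, Le Cam's argument concludes the proof. $\square$

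### 4.4. Proof of Lemma 4

We use two classical theorems, valid for every infinite-dimensional Banach space and every $M$.

**(a)** By the Maurey–Pisier theorem [16, 18], there are $e_1,\dots,e_M\in\mathcal B$ with $\|\sum t_ie_i\|\ge\frac12\|t\|_p$ for all $t\in\mathbb R^M$, where $p=p(\mathfrak F)$. Since $\|t\|_1\le M^{1-1/p}\|t\|_p$, the Hahn–Banach theorem gives, for each $y\in[-1,1]^M$, a functional $v_y\in\mathcal Q_1$ with

$$v_y(e_i)=\tfrac12M^{1/p-1}y_i .$$

**(b)** By Dvoretzky's theorem [18] in the dual space, there are functionals $\varphi_1,\dots,\varphi_M$ with $\frac12\|t\|_2\le\|\sum t_i\varphi_i\|\le\|t\|_2$. By duality, the map $(\varphi_i):\mathfrak F\to\ell_2^M$ has norm at most $1$, and the image of $\mathcal B$ contains the open ball of radius $1/2$. So there are $e_i\in\mathcal B$ with $\varphi_l(e_i)=\frac13\mathbf 1_{\{l=i\}}$. Then $Q_\sigma=\sum\sigma_i\varphi_i^2$ belongs to $\mathcal Q_2$, and $Q_\sigma(e_i)=\sigma_i/9$.

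Put $h=n^{-1/(2s)}$ and $\ell=\lceil s\rceil$, and let $N$ be uniform on $\{1,\dots,\ell\}$. Solve a Vandermonde system to find $\beta_1,\dots,\beta_\ell$ with

$$\mathbb E\beta_N=1,\qquad\mathbb E[\beta_NN^{-j}]=0\quad(1\le j<\ell). \tag{5}$$

**Proof of Part 1.** Take $M=2n^2$. Use (b) if $k=2$, and (a) if $k=p=1$. In both cases there are linearly independent $e_i$ with $1/3\le\|e_i\|\le1$, and $Q_\sigma\in\mathcal Q_k$ with $Q_\sigma(e_i)=\sigma_i/9$.

Let $X=(h/N)e_J$, where $J$ is uniform and independent of $N$. Both $N$ and $J$ are functions of $X$. By (5), the kernel $K=\beta_N$ annihilates $\mathcal Q_j$ for $1\le j<s$. Thus $\Delta(K)\le C(n^{-1/2}+h^s)$, and $\mathcal O_n(P)\le C/n$.

Now apply Lemma 3 with $q=(h/N)^k/9$ and $\theta=ch^{k+\alpha}$. For small $c$, the positive part in that lemma vanishes. Hence $\mathcal R_n^\alpha(P)\ge cn^{-(k+\alpha)/s}$.

**Proof of Part 2.** Take $M=\lceil n^{1+\delta}\rceil$ and the vectors in (a). Put $x_i=\frac h2(e_i-\bar e)$, where $\bar e$ is their average. The $x_i$ are affinely independent, have norm at most $h$, and sum to zero. Let $J_1,\dots,J_\ell$ be independent uniform indices, independent of $N$, and put

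$$X=\frac{x_{J_1}+\dots+x_{J_N}}{N}.$$

*The ordinary error.* Let $Q\in\mathcal Q_j$ with $1\le j<s$. Expand $\mathbb E[Q(X)\mid N]$ using the symmetric multilinear form of $Q$. Group the terms by the partition of the $j$ arguments according to which of the $N$ summands they use. A partition with $l$ blocks has coefficient

$$N(N-1)\cdots(N-l+1)/N^j .$$

The partition into singletons contributes zero, because $\mathbb Ex_{J_1}=0$. Thus $\mathbb E[Q(X)\mid N]$ is a polynomial in $1/N$, of degree below $\ell$ and without constant term. By (5), the bounded kernel $K=\mathbb E[\beta_N\mid X]$ annihilates $Q$. Again $\mathcal O_n(P)\le C/n$.

*Two priors.* Fix an integer $m>1/\delta$ and a small $c>0$. Let $Z$ be binomial with parameters $m+1$ and $1/2$. Let $\nu_\pm$ be the law of

$$(W,\eta)=\Big(1+\frac{cZ}{m+1},\ \pm(-1)^Z\Big).$$

The expectation $\mathbb E[(-1)^ZF(W)]$ is a nonzero multiple of a finite difference of $F$ of order $m+1$. It vanishes for polynomials of degree at most $m$. So $\nu_+$ and $\nu_-$ have the same moments up to total degree $m$. For $F(W)=1/W$ it equals some $\mu>0$, since this function is strictly completely monotone.

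Draw independent pairs $(W_i,\eta_i)$, $i\le M$, from $\nu_+$ or from $\nu_-$. Put $y_i=\eta_i/W_i$, let $\bar y$ be their average, and put $b=chM^{1/p-1}/4$. On $\mathcal B$, define the affine function

$$R(z)=\tfrac43+b\bar y+c\,v_y(z).$$

Each point of the support of $P$ is uniquely a convex combination $z=\sum t_ix_i$, with at most $\ell$ nonzero coefficients. At such a point put $w(z)=\prod_{i:t_i>0}W_i$, and put $w=1$ elsewhere. For small $c$, these laws are well defined and satisfy (H1) and (H2).

Since $cv_y(x_i)=b(y_i-\bar y)$, we have $R(z)=4/3+b\sum t_iy_i$ on the support. Therefore

$$u(z)=w(z)\big(R(z)-\tfrac43\big)=b\sum_{i:t_i>0}t_i\eta_i\prod_{l\ne i,\ t_l>0}W_l .$$

*Comparison of the mixtures.* Both $w(z)$ and $u(z)$ are affine in each pair $(W_i,\eta_i)$ separately, and involve only the pairs with $t_i>0$. Given the covariates, the likelihood of the responses is thus a polynomial in the pairs. Its degree in the $i$-th pair is at most the number of observations that use $x_i$.

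If all these numbers are at most $m$, the likelihood has the same mean under the two priors. So the total variation distance between the mixtures is at most

$$M\Big(\frac{n\ell}{M}\Big)^{m+1}\le\ell^{m+1}n^{1-\delta m}\longrightarrow0 .$$

On the other hand, $R(0)=4/3+b\bar y$, and $\bar y\to\pm\mu$ in probability. Le Cam's argument gives $\mathcal R_n^0(P)\ge b^2\mu^2/32$ for large $n$. Dividing by $\mathcal O_n(P)\le C/n$, and using $2-2/p\le1$, we obtain

$$\Gamma_n^0\ge c\,nh^2M^{2/p-2}\ge c\,n^{2/p-1-1/s-\delta}.\qquad\square$$
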